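\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\hb}{\hat b}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Linearly Convergent Forward--Backward Greedy Algorithm\\ for Atomic Norm Regularization with Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals built from a few atoms are commonly estimated by least squares under an atomic-norm constraint. Rao, Shah and Wright proved that their greedy method CoGEnT solves this problem with error $O(1/T)$ after $T$ calls to an inexact linear oracle. For worst-case data in high dimension, that order cannot be improved. We show that Gaussian measurement noise changes the answer. We keep the forward step of CoGEnT and replace its enhancement and truncation steps. For every compact atomic set and every sensing matrix, the resulting deterministic method has error $\exp(-\Omega(T/(1+\dd)))$ with high probability. Here $\dd$ is the largest number of degrees of freedom of the estimator at or above the actual noise level $\sigma$. It is at most the Gaussian width of the set of feasible predictions divided by $\sigma$, and at most the statistical dimension of a tangent cone. The bound contains no ambient dimension, condition number or nondegeneracy constant, and the $O(1/T)$ rate is retained for arbitrary data. The expected number of atoms in the output is $O(1+\dd)$ at every accuracy. At high accuracy, the number of atoms is optimal up to constants for every finite atomic set.
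\end{abstract}

\section{Introduction}

Many estimation problems ask for a signal that fits the observations and is assembled from a small number of elementary pieces, or \emph{atoms}. The atoms may be coordinate vectors, vectors supported on groups, rank-one matrices or sampled sinusoids. Atomic norms \cite{crpw} give all of these problems a common convex formulation. Greedy methods suit this formulation because they need only a routine that finds an atom well correlated with the current residual.

The CoGEnT method of Rao, Shah and Wright \cite{rsw} follows each such \emph{forward} step with an \emph{enhancement} of the coefficients and a \emph{truncation} of the basis. Their main theorem gives an $O(1/T)$ rate. It shows that the two extra steps are safe, but extracts no gain from them, either in speed or in sparsity. It also makes no use of the noise in their measurement model.

This paper gives enhancement and truncation steps for which both gains can be proved. For general atoms and an inexact forward step, we obtain (a) \emph{linear convergence} at a rate set by the degrees of freedom of the estimator, (b) a bound on the \emph{number of atoms} that does not grow with the accuracy, and (c) the $O(1/T)$ rate for \emph{arbitrary data}. The method needs to know neither the noise level nor the degrees of freedom.

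\subsection{Preliminaries and Notation}

Let $\A\subset\R^p$ be a compact atomic set, symmetric about the origin, and let $\|\cdot\|_\A$ be the gauge of $\conv(\A)$. Given $\Phi\in\R^{m\times p}$, $y\in\R^m$ and $\tau>0$, the problem is
\begin{equation}\label{eq:prob}
f^*:=\min_x\ f(x):=\tfrac12\|y-\Phi x\|^2\quad\text{s.t.}\quad \|x\|_\A\le\tau .
\end{equation}
Unmarked norms are Euclidean or operator norms. We write $K:=\tau\Phi\conv(\A)$ for the set of feasible predictions and $P_K$ for the projection onto it. We assume that a number $\rho>0$ with $\|\tau\Phi a\|\le\rho$ for all $a\in\A$ is known. In the notation $L=\|\Phi^T\Phi\|$, $R=\max_{a\in\A}\|a\|$ of \cite{rsw}, one may take $\rho^2=LR^2\tau^2$.

The atoms are accessed through the inexact oracle of \cite{rsw,ljsp}. At a feasible $x$, it returns some $a\in\A$ with
\begin{equation}\label{eq:oracle}
\la\nabla f(x),\tau a-x\ra\le(1-\omega)\min_{a'\in\A}\la\nabla f(x),\tau a'-x\ra .
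\end{equation}
We allow any $\omega\in[0,1)$ and any truncation parameter $\eta\in[0,1)$, and set
\[
\nu:=1-\omega,\qquad \kappa:=1-\eta .
\]

The letter $g$ denotes a standard Gaussian vector, and $w(Z):=\E\sup_{z\in Z}\la g,z\ra$ is the Gaussian width of a set $Z$. Our data model is
\begin{equation}\label{eq:model}
y=y_0+\sigma g,\qquad \sigma\ge0,
\end{equation}
where $y_0,\Phi,\A,\tau$ do not depend on $g$. The mean $y_0$ is arbitrary and need not lie in $K$. The fitted value in \eqref{eq:prob} is $P_K(y)$. Its number of \emph{degrees of freedom} \cite{stein,efron} at noise level $t>0$, and the parameter that appears in our rates, are
\begin{equation}\label{eq:df}
\df(t):=\frac1t\,\E\la g,P_K(y_0+tg)\ra,\qquad \dd:=\sup_{t>\sigma}\df(t).
\end{equation}
The letter $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Past Work: Conditional Gradient Method}

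The conditional gradient (CG) method \cite{fw} has error $O(1/T)$, and this order is optimal for linear-oracle methods in high dimension \cite{jaggi,lan}. The leading constant has recently been lowered \cite{pep}. The order, however, persists for randomized methods, smooth feasible sets and a known isotropic quadratic objective \cite{pok-smooth}.

Faster rates are known under geometric assumptions. Local dual sharpness gives $o(1/T)$ \cite{pok-beyond}, and the optimal dimension-free order on strongly convex sets is $T^{-4}$ \cite{pok-four}. Corrective variants of CG converge linearly on polytopes \cite{lj,bs,bcg}. Their rates involve condition measures that can be exponentially small even for random polytopes \cite{rs}. For continuous dictionaries, eventual linear convergence holds under nondegeneracy of the dual solution \cite{bcfw}. For the unconstrained orthogonal greedy algorithm, there are rates in terms of metric entropy \cite{ls}.

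For an arbitrary convex set, one can instead apply a cutting-plane method \cite{tke} to the dual problem and recover a primal point from an accuracy certificate \cite{nor}; see also \cite{logoracle}. This gives linear convergence, with a number of calls per digit proportional to the dimension. Since $\dd\le\dim K$, our theorem contains a bound of this type for \eqref{eq:prob}. But $\dd$ can stay bounded as the dimension tends to infinity.

Statistical complexity is known to control projected gradient methods under restricted curvature or random designs \cite{anw,ors}. It also controls the sketch size in iterative sketching \cite{pw}. Those methods solve quadratic problems over the whole feasible set, whereas we use only \eqref{eq:oracle}. Our result can be read as a smoothed analysis \cite{st} in which only the observations are perturbed.

\subsection{Backward (Truncation) Steps}

We use two backward steps. The first is the rule of \cite{rsw}: the working basis may be changed in any way that gives back at most a fraction $\eta$ of the latest gain. The second compresses each point that the algorithm reports. It moves the coefficients within a subspace until one of them reaches a bound, as in the rounding argument of Beck and Fiala \cite{bf}. The direction is chosen to keep the accumulated error small, an idea that also underlies sub-isotropic rounding \cite{bansal}.

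\subsection{Enhancement (Reoptimization) Steps}

The enhancement step of CoGEnT reduces $f$ over the current basis. Ours minimizes $f$ minus a concave term that rewards spreading the weight over independent directions. In dual form, this is a regularized version of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh \cite{tke}. Its optimality conditions produce a regularized form of $\ell_1$ Lewis weights \cite{cp}.

The sum $d$ of these weights controls both the number of forward steps and the size of the compressed basis. The main step of our analysis shows that a large $d$ forces the near-optimal part of $K$ to have large Gaussian width. The optimal value then responds strongly to further noise in $y$, and the average size of that response is given by the degrees of freedom.

\subsection{Outline of the Paper}

Section~\ref{sec:algo} describes the method and Section~\ref{sec:conv} states its guarantees. Section~\ref{sec:apps} specializes them to standard recovery problems. All proofs of the stated results are in the appendix.

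\section{Algorithm}\label{sec:algo}

After dividing $y$ and $\Phi$ by $\rho$, we may assume that $\rho=1$. We do so in this section and in the appendix.

Let $S=\{a_1,\dots,a_n\}$ be a basis. Put $b_i:=\tau\Phi a_i$ and $\hb_i:=(b_i,1)\in\R^{m+1}$, so that $\|\hb_i\|\le\sqrt2$. A probability vector $c$ represents the feasible point $x(c):=\tau\sum_ic_ia_i$. For a scale $s\in(0,1]$, define
\[
\Psi_s(c):=\min_{B\succ0}\Big\{\mathcal R(B)+\frac1s\sum_ic_i\|B\hb_i\|\Big\},\qquad
\mathcal R(B):=\tfrac12\tr(B^2-I)-\log\det B\ \ge 0,
\]
where $B$ is a symmetric matrix of order $m+1$. The function $\Psi_s$ is concave. The enhancement step solves the convex problem
\begin{equation}\label{eq:enh}
h_s(S):=\min\Big\{\frac{f(x(c))}{s^2}-\Psi_s(c)\ :\ c\ge0,\ \sum_ic_i=1\Big\}.
\end{equation}
With $c$ optimal in \eqref{eq:enh} and $B$ attaining $\Psi_s(c)$, it returns
\begin{equation}\label{eq:state}
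x=x(c),\qquad z=\Phi x,\qquad u=y-z,\qquad d=\frac1s\sum_ic_i\|B\hb_i\| .
\end{equation}

\begin{algorithm}[!ht]
\caption{Forward--backward method with regularized enhancement}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} oracle \eqref{eq:oracle}, an atom $a_0$, parameter $\eta\in[0,1)$.
\STATE \textbf{Initialize:} set $x\leftarrow\tau a_0$. While the oracle's answer $a$ at $x$ satisfies $\la\nabla f(x),x-\tau a\ra>4$, set $x\leftarrow\tau a$.
\STATE Report $x$ and set $S\leftarrow\{x/\tau\}$.
\FOR{stages $k=0,1,2,\dots$}
\STATE $s\leftarrow2^{-k}$.
\LOOP
\STATE Solve \eqref{eq:enh} and form $x,z,u,d$ by \eqref{eq:state}. \COMMENT{ENHANCEMENT}
\STATE Call the oracle at $x$ to get $a$, and put $b\leftarrow\tau\Phi a$. \COMMENT{FORWARD}
\STATE If $\la u,b-z\ra<s^2d$, exit the loop.
\STATE Replace $S$ by any finite $S'\subset\A$ with $h_s(S')\le\eta h_s(S)+(1-\eta)h_s(S\cup\{a\})$. \COMMENT{BACKWARD}
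\ENDLOOP
\STATE Report $x^{(k)}\leftarrow\mathrm{COMPRESS}(S,c,B,s)$. The working basis $S$ is kept.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choice $S'=S\cup\{a\}$ is always allowed in the backward step, as is deleting from it the atoms whose optimal coefficient is zero.

The coefficients in \eqref{eq:enh} are the normalized Lagrange multipliers of
\begin{equation}\label{eq:dual}
\min_{u,\,v,\,B\succ0}\ \frac{\frac12\|u\|^2-\la u,y\ra+v}{s^2}+\mathcal R(B)
\quad\text{s.t.}\quad \la b_i,u\ra+s\|B\hb_i\|\le v\quad(1\le i\le n).
\end{equation}
This is a determinant maximization problem with second-order cone constraints \cite{vbw}. The optimal $B$ is the identity on the orthogonal complement of the $\hb_i$, and $u-y$ lies in the span of the $b_i$. The problem therefore reduces to $O(n^2)$ variables, and it requires no oracle calls. We assume that it is solved exactly, as is usual in the analysis of fully corrective methods.

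\begin{algorithm}[!ht]
\caption{COMPRESS$(S,c,B,s)$}\label{alg:comp}
\begin{algorithmic}[1]
\STATE Put $\ell_i\leftarrow\|B\hb_i\|/s$, $t_i\leftarrow\ell_ic_i$ and $d\leftarrow\sum_it_i$. Write $z(t):=\sum_it_ib_i/\ell_i$.
\STATE Let $\Pi$ be the orthogonal projection onto the eigenspaces of $B^2$ with eigenvalue at least $1/2$.
\WHILE{$J:=\{i:0<t_i<1\}$ has at least $4d+8$ elements}
\STATE Among nonzero vectors $\theta$ supported on $J$ that satisfy
\[
(I-\Pi)\sum_i\frac{\theta_i\hb_i}{\ell_i}=0,\qquad
\sum_i\theta_i=\sum_i\frac{\theta_i}{\ell_i}=\la\theta,t\ra=\la y-z(t),z(\theta)\ra=0,
\]
choose one that minimizes $\|z(\theta)\|/\|\theta\|$.
\STATE Move $t$ along $\theta$ until a coordinate in $J$ first reaches $0$ or $1$.
\ENDWHILE
\STATE \textbf{Output:} $\tau\sum_i(t_i/\ell_i)a_i$.
\end{algorithmic}
\end{algorithm}

Each pass of Algorithm~\ref{alg:comp} computes one singular vector and shrinks $J$, so there are at most $n$ passes.

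\section{Convergence Results}\label{sec:conv}

Let $D:=f(\tau a_0)-f^*$. The initialization uses at most $2+(2/\nu)\log_+(D/\rho^2)$ oracle calls (Lemma~\ref{lem:count}), and all counts below refer to calls made after it. Let $T_k$ be the number of calls up to the end of stage $k$, and let $n_k$ be the number of atoms in $x^{(k)}$. Let $\hat x_T$ be the best point reported once $T$ calls have been processed. The results hold for all admissible oracle answers and backward steps, even when these are chosen adversarially with knowledge of $y$.

\begin{theorem}\label{thm:main}
Apply Algorithm~\ref{alg:main} to \eqref{eq:prob} with data \eqref{eq:model}. For every $T\ge0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
f(\hat x_T)-f^*\le\frac{20\rho^2}{\nu}\exp\left(-\frac{\kappa\nu^2\,T}{C\,(\dd+\log(2/\alpha))}\right).
\end{equation}
Moreover, for every $k\ge0$, the point $x^{(k)}$ is feasible and satisfies $f(x^{(k)})-f^*\le5\rho^22^{-k}/\nu$, and
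\begin{equation}\label{eq:expect}
\E\,T_k\le\frac{C(1+\dd)(k+1)}{\kappa\nu^2},\qquad \E\,n_k\le\frac{C(1+\dd)}{\nu}.
\end{equation}
\end{theorem}

Thus, for fixed $\omega$ and $\eta$, accuracy $\epsilon$ costs $O((1+\dd)\log(2+\rho^2/\epsilon))$ calls and $O(1+\dd)$ atoms in expectation. The theorem of \cite{rsw} gives $O(1/\epsilon)$ for both.

The parameter $\dd$ is bounded by familiar quantities. Let $\mathcal T$ be the closed cone generated by $K-P_K(y_0)$, and let $\operatorname{sdim}(\mathcal T):=\E\|P_{\mathcal T}(g)\|^2$ be its statistical dimension \cite{almt}. The following estimates are standard.

\begin{proposition}\label{prop:df}
We have $\dd\le\operatorname{sdim}(\mathcal T)\le\dim K$. If $\sigma>0$, then also $\dd\le w(K)/\sigma$.
\end{proposition}

The sublinear rate holds without any model for the data.

\begin{theorem}\label{thm:worst}
For every $y\in\R^m$ and every $T\ge0$,
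\[
f(\hat x_T)-f^*\le\frac{10^4\rho^2}{\kappa\nu^2(T+1)} .
\]
\end{theorem}

The constant in the inexact theorem of \cite{rsw} is at least $8LR^2\tau^2/(\kappa\nu^2)$. Theorem~\ref{thm:worst} has the same dependence on these parameters, with a much larger numerical factor that we have not optimized. Alternating oracle calls between Algorithm~\ref{alg:main} and CoGEnT gives the guarantees of both with twice as many calls.

The next result shows that the degrees of freedom are the right measure of sparsity, and that noise is essential for a rate in terms of $w(K)$.

\begin{proposition}\label{prop:sharp}
(i) Let $\A$ be finite and $\sigma>0$. Let $n^*(\epsilon)$ be the least number of atoms in a representation $x=\sum_ac_aa$ with $c_a\ge0$, $\sum_ac_a\le\tau$ and $f(x)-f^*\le\epsilon$. Then
\[
\lim_{\epsilon\downarrow0}\E\,n^*(\epsilon)\ge\df(\sigma),\qquad
\limsup_{k\to\infty}\E\,n_k\le\frac{C(1+\df(\sigma))}{\nu}.
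\]
(ii) Let $\Phi=I$, $\tau=1$ and $\A=\{\pm e_j/\sqrt{\log(j+1)}:1\le j\le m\}$. Then $w(K)\le C$ for all $m$. Yet for every $1\le T\le m/2$ there is a $y$ for which every combination $x$ of $T$ atoms has
\[
f(x)-f^*\ge\frac1{8T\log(2T+1)} .
\]
\end{proposition}

For the atoms in (ii), no method that adds one atom per call can improve on $1/T$ by more than a logarithm, uniformly in $y$ and $m$. With noise of any level $\sigma\in(0,1]$, Theorem~\ref{thm:main} gives error $\exp(-\Omega(\sigma T))$ with high probability, uniformly in $y_0$ and $m$.

\section{Standard Applications in Sparse Recovery}\label{sec:apps}

We evaluate the bound $\dd\le w(K)/\sigma$ for three problems treated in \cite{rsw}. The parameters $\omega$ and $\eta$ are fixed, and $\sigma>0$.

\subsection{Sparse Signal Recovery}

For $\A=\{\pm e_j\}$, take $\rho=\tau\max_j\|\Phi e_j\|$. Then $w(K)\le\rho\sqrt{2\log(2p)}$, so accuracy $\epsilon$ needs an expected
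\[
O\Big(\Big(1+\frac\rho\sigma\sqrt{\log(2p)}\Big)\log\Big(2+\frac{\rho^2}{\epsilon}\Big)\Big)
\]
forward steps. The columns of $\Phi$ may be arbitrarily correlated, and the signal need not be sparse. The same bound holds for any polytope, with $2p$ replaced by the number of vertices.

\subsection{Overlapping Group Lasso}

Let the atoms be the unit vectors supported on one of $M$ groups, each of size at most $q$. Take $\rho=\tau\max_G\|\Phi_G\|$, where $\Phi_G$ is the submatrix for the group $G$. Gaussian concentration gives
\[
\dd\le\frac\tau\sigma\,\E\max_G\|\Phi_G^Tg\|\le\frac\rho\sigma\big(\sqrt q+\sqrt{2\log M}\big),
\]
whatever the pattern of overlaps.

\subsection{Matrix Completion}

Let the atoms be the $N\times N$ rank-one matrices of unit Frobenius norm, and let $\Phi$ reveal any set of distinct entries. Then $\|\Phi\|\le1$, and we can take $\rho=\tau$. A standard Gaussian matrix has expected operator norm at most $2\sqrt N$, so $\dd\le2\tau\sqrt N/\sigma$. We obtain linear convergence with one approximate leading singular pair per forward step, and outputs of expected rank $O(1+\dd)$. Neither incoherence nor strict complementarity is assumed.

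\section{Conclusion}

With suitable enhancement and truncation steps, a greedy method converges linearly on noisy atomic-norm problems. Both its cost per digit and the size of its output are governed by the degrees of freedom of the estimator. The guarantees concern oracle calls and atoms. The enhancement step is more expensive than a least-squares refit, and we have not tested the method numerically. We do not know whether the factor $\log(1/\epsilon)$ in the number of calls is necessary when $\sigma>0$.

\appendix[Proofs of Convergence]

Recall that $\rho=1$; the rescaling, which also divides $y_0$ and $\sigma$ by $\rho$, leaves $\dd$ unchanged. Write $F(z):=\frac12\|y-z\|^2$. For a current point $z\in K$, put $\delta:=F(z)-f^*$ and $u=y-z$. By \eqref{eq:oracle} and convexity, the image $b=\tau\Phi a$ of the oracle's answer satisfies
\begin{equation}\label{eq:gap}
\la u,b-z\ra\ge\nu\max_{z'\in K}\la u,z'-z\ra\ge\nu\delta .
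\end{equation}
In particular, at the end of a stage,
\begin{equation}\label{eq:end}
\delta\le s^2d/\nu .
\end{equation}

We use four standard facts about Gaussian vectors. For (G3) see \cite{gordon} or \cite{crpw}, and for the others see \cite{blm}.
\begin{itemize}
\item[(G1)] If $\|M\|\le1$, then $w(MZ)\le w(Z)$.
\item[(G2)] A set of $N$ points of norm at most $r$ has width at most $r\sqrt{2\log N}$.
\item[(G3)] If $\Sigma$ is a closed subset of the unit sphere and $q>1+w(\Sigma)^2$ is an integer, then some subspace of codimension at most $q$ is disjoint from $\Sigma$.
\item[(G4)] If $H$ is an $L_0$-Lipschitz function of $g$, then $\E e^{t(H-\E H)}\le e^{L_0^2t^2/2}$ for all $t$. Consequently, $\E\exp\big((H-\E H)^2/(4L_0^2)\big)\le\sqrt2$.
\end{itemize}

\subsection{The Enhancement and Forward Steps}

For the solution of \eqref{eq:enh}, define
\[
\mu_i:=\frac{c_i\|B\hb_i\|}{s},\qquad \xi_i:=\frac{B\hb_i}{\|B\hb_i\|},\qquad\text{so that}\quad d=\sum_i\mu_i .
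\]

\begin{lemma}\label{lem:kkt}
Problem \eqref{eq:dual} has value $-h_s(S)$. It is solved by $(u,v,B)$ with $v=\la z,u\ra+s^2d$, and its $i$th constraint is tight whenever $c_i>0$. Moreover,
\begin{equation}\label{eq:john}
B^2+\sum_i\mu_i\xi_i\xi_i^T=I,
\end{equation}
and
\begin{equation}\label{eq:psi}
d\le\Psi_s(c)\le\min\big\{\sqrt2/s,\ d\,(1+\log(2/s))\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Problem \eqref{eq:dual} is convex and strictly feasible. After $v$ is eliminated, its objective has compact sublevel sets in $\{(u,B):B\succ0\}$, so the minimum is attained. Attach multipliers $c_i/s^2$ to the constraints. Minimizing the Lagrangian over $v$ forces $\sum_ic_i=1$, and what remains is
\begin{equation}\label{eq:lagr}
\frac{\frac12\|u\|^2-\la u,y-z\ra}{s^2}+\mathcal R(B)+\frac1s\sum_ic_i\|B\hb_i\|,\qquad z=\sum_ic_ib_i .
\end{equation}
This is strictly convex in $(u,B)$. Its minimum is $-F(z)/s^2+\Psi_s(c)$, attained with $u=y-z$. Strong duality and complementary slackness give the first claims. The formula for $v$ follows by averaging the tight constraints with weights $c_i$.

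Every $B'\succ0$ can be written as $B'=(BX^2B)^{1/2}$ for a unique $X\succ0$, and then $\|B'\hb\|=\|XB\hb\|$ for all $\hb$. Up to an additive constant, the last two terms of \eqref{eq:lagr}, evaluated at $B'$, equal
\begin{equation}\label{eq:Lambda}
\Lambda(X):=\tfrac12\|XB\|_F^2-\log\det X+\sum_i\mu_i\|X\xi_i\| .
\end{equation}
This function is minimized at $X=I$, and $\nabla\Lambda(I)=0$ is \eqref{eq:john}. In particular, $B\preceq I$ and $d=\tr(I-B^2)$.

We have $\Psi_s(c)=\mathcal R(B)+d\ge d$, and testing with the identity matrix gives $\Psi_s(c)\le\sqrt2/s$. Let $\beta$ be an eigenvalue of $B$, with unit eigenvector $e$. By \eqref{eq:john},
\[
1-\beta^2\le\sum_i\mu_i|\la\xi_i,e\ra|=\frac\beta s\sum_ic_i|\la\hb_i,e\ra|\le\frac{\sqrt2\,\beta}{s}.
\]
Since $s\le1$, this forces $\beta\ge s/2$. The inequality $-\log t\le(1-t)(1-\log t)$ at $t=\beta^2$ now gives $-\log\beta\le(1-\beta^2)(\frac12+\log(2/s))$. Summing over the eigenvalues in $\Psi_s(c)=d/2-\log\det B$ completes the proof.
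\end{proof}

\begin{lemma}\label{lem:progress}
If $\la u,b-z\ra\ge s^2d$, then $h_s(S\cup\{a\})\le h_s(S)-1/100$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kkt}, the hypothesis says that $\la b,u\ra\ge v$. Let $(u',v',B')$ solve \eqref{eq:dual} for $S\cup\{a\}$, and write $B'=(BX^2B)^{1/2}$. Define
\[
e:=\frac{u'-u}{s},\qquad e_0:=\frac{v-v'}{s},\qquad
r_i:=\frac{v'-\la b_i,u'\ra-s\|B'\hb_i\|}{s}\ge0 .
\]
Substitute $v'=\sum_ic_i(\la b_i,u'\ra+s\|B'\hb_i\|+sr_i)$ into the objective of \eqref{eq:dual}. This gives
\[
h_s(S)-h_s(S\cup\{a\})=\tfrac12\|e\|^2+\frac1s\sum_ic_ir_i+\Lambda(X)-\Lambda(I).
\]
We have $\frac12\|XB\|_F^2\ge\frac12\|B\|_F^2+\tr(B^2(X-I))$ and $\|X\xi_i\|\ge\xi_i^TX\xi_i$. With \eqref{eq:john}, these imply
\[
\Lambda(X)-\Lambda(I)\ge\tr(X-I)-\log\det X .
\]
Suppose that the conclusion fails. The function $t-1-\log t$ is at least $(t-1)^2/4$ on $(0,2]$ and exceeds $1/4$ for $t>2$. Therefore
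\begin{equation}\label{eq:small}
\|e\|^2\le0.02,\qquad \frac1s\sum_ic_ir_i\le0.01,\qquad \|X-I\|_F\le0.2 .
\end{equation}

Put $\hat e:=(e,e_0)$, $\zeta:=B^{-1}\hat e$ and $q_i:=1-\|X\xi_i\|$. Then $|q_i|\le\|(X-I)\xi_i\|\le0.2$, and \eqref{eq:john} gives $\sum_i\mu_iq_i^2\le\|X-I\|_F^2\le0.04$. When $c_i>0$, the old $i$th constraint is tight, so
\begin{equation}\label{eq:diff}
\la\hb_i,\hat e\ra=\|B\hb_i\|q_i-r_i,\qquad\text{that is,}\qquad
\la\xi_i,\zeta\ra=q_i-\frac{r_i}{\|B\hb_i\|}.
\end{equation}
Average the first identity with weights $c_i$. Since $\|z\|\le1$, $\|B\hb_i\|\le\sqrt2$ and $s\le1$, we get
\[
|e_0|\le\sqrt{0.02}+0.2\sqrt2+0.01<0.435,\qquad\text{so}\qquad\|\hat e\|^2\le0.21 .
\]
Next use \eqref{eq:john}, the second identity in \eqref{eq:diff}, and the Cauchy--Schwarz inequality:
\begin{align*}
\|\zeta\|^2&=\|\hat e\|^2+\sum_i\mu_i\Big(q_i-\frac{r_i}{\|B\hb_i\|}\Big)\la\xi_i,\zeta\ra\\
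&\le0.21+\Big(\sum_i\mu_iq_i^2\Big)^{1/2}\|\zeta\|+\Big(\frac1s\sum_ic_ir_i\Big)\|\zeta\|
\ \le\ 0.21+0.21\|\zeta\| .
\end{align*}
Hence $\|\zeta\|<0.6$.

Finally, let $\hb=(b,1)$ and $\xi=B\hb/\|B\hb\|$. The new constraint $\la b,u'\ra+s\|B'\hb\|\le v'$ and the hypothesis $\la b,u\ra\ge v$ give $\la\hb,\hat e\ra\le-\|B'\hb\|$. That is, $\la\xi,\zeta\ra\le-\|X\xi\|\le-0.8$, which contradicts $\|\zeta\|<0.6$.
\end{proof}

Let $d_k$ and $\psi_k$ be the values of $d$ and $\Psi_s(c)$ at the end of stage $k$.

\begin{lemma}\label{lem:count}
The initialization uses at most $2+(2/\nu)\log_+D$ calls and ends with $\delta\le4/\nu$. Every stage terminates, and
\begin{equation}\label{eq:count}
T_k\le k+1+\frac{100}{\kappa}\Big(\frac4\nu+\frac3\nu\sum_{j<k}d_j+\psi_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
Consider an accepted initialization step, and let $\gamma:=\la u,b-z\ra>4$. Then
\[
F(b)=F(z)-\gamma+\tfrac12\|b-z\|^2\le F(z)-\gamma/2 .
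\]
So the step can occur only when $\delta>2$, and by \eqref{eq:gap} it multiplies $\delta$ by at most $1-\nu/2$. This bounds the number of calls. At the last call, $\nu\delta\le\gamma\le4$.

For the stages, consider the potential
\[
Q:=h_s(S)-f^*/s^2=\delta/s^2-\Psi_s(c).
\]
At the start of stage $0$, we have $Q\le4/\nu$. By Lemma~\ref{lem:progress} and the backward rule, each call that does not end a stage lowers $Q$ by at least $\kappa/100$. Since $Q\ge-\sqrt2/s$, each stage terminates.

When stage $j$ ends and $s$ is halved, the current $c$ remains feasible in \eqref{eq:enh}, and $\Psi_{s/2}(c)\ge\Psi_s(c)$. Hence $Q$ rises by at most $3\delta/s^2$, which is at most $3d_j/\nu$ by \eqref{eq:end}. At the end of stage $k$, we have $Q\ge-\psi_k$. Adding up these changes, and counting the $k+1$ calls that end a stage, gives \eqref{eq:count}.
\end{proof}

\subsection{The Truncation Step}

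\begin{lemma}\label{lem:compress}
The point $x^{(k)}$ is feasible, $n_k\le5d_k+8$, and $f(x^{(k)})-f^*\le5\cdot2^{-k}/\nu$.
\end{lemma}

\begin{proof}
Algorithm~\ref{alg:comp} starts from $t_i=\mu_i$, which lies in $[0,1]$ by \eqref{eq:john}. Its moves preserve $t\in[0,1]^n$, $\sum_it_i=d$ and $\sum_it_i/\ell_i=1$. In particular, the output is feasible.

Since $\tr(I-B^2)=d$, the projection $I-\Pi$ has rank at most $2d$. There are thus at most $2d+4$ independent constraints on $\theta$, and they leave a subspace of dimension at least $|J|/2$. On this subspace,
\[
(z(\theta),0)=\sum_{i\in J}\theta_i\,\Pi\hb_i/\ell_i,\qquad\text{where}\quad
\|\Pi\hb_i/\ell_i\|^2\le2\|B\hb_i\|^2/\ell_i^2=2s^2 .
\]
The squared singular values of $\theta\mapsto z(\theta)$ on the subspace therefore sum to at most $2s^2|J|$. So the chosen direction satisfies $\|z(\theta)\|^2\le4s^2\|\theta\|^2$.

Scale $\theta$ to be the move actually made. By the last two constraints, the move raises $\|t\|^2$ by $\|\theta\|^2$, and it raises $F(z(t))$ by $\frac12\|z(\theta)\|^2\le2s^2\|\theta\|^2$. Since $\|t\|^2\le\sum_it_i=d$ throughout, the total increase in $F$ is at most $2s^2d$. By \eqref{eq:end} and \eqref{eq:psi}, the final error is at most $3s^2d/\nu\le3\sqrt2\,s/\nu$.

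At termination, fewer than $4d+8$ coordinates lie in $(0,1)$, and at most $d$ coordinates equal $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

By \eqref{eq:psi}, $d_j\le\psi_j\le\sqrt2\cdot2^j$. Hence \eqref{eq:count} gives $T_k\le1000\cdot2^k/(\kappa\nu)$. Let $k$ be the first index with $T_k\ge T+1$. Lemma~\ref{lem:compress} for stage $k-1$, or Lemma~\ref{lem:count} if $k=0$, yields
\[
f(\hat x_T)-f^*\le\frac{10\cdot2^{-k}}{\nu}\le\frac{10^4}{\kappa\nu^2(T+1)} . \tag*{\qedsymbol}
\]

\subsection{Comparison with the Response to Noise}

The function $V(y):=\max_{z\in K}\{\la y,z\ra-\frac12\|z\|^2\}$ is convex, and its gradient $P_K$ is $1$-Lipschitz. For fixed $y$ and $\lambda>0$, define
\begin{equation}\label{eq:Gamma}
\Gamma_y(\lambda):=\frac2{\lambda^2}\big(\E V(y+\lambda g')-V(y)\big)
=\frac2{\lambda^2}\,\E\max_{z'\in K}\big\{\lambda\la g',z'\ra-(F(z')-f^*)\big\}\ge0 .
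\end{equation}
The expectation is over an auxiliary standard Gaussian vector $g'$. The quantity $\Gamma_y(\lambda)$ depends on the problem only, and not on the run of the algorithm. We will bound $d_k$ by it. We first record a consequence of the usual covering argument.

\begin{lemma}\label{lem:section}
Let $Z$ be a compact, convex, symmetric set contained in the ball of radius $r$ about the origin. If $E$ is a subspace of codimension at most $q$, then
\[
w(Z)\le5\,w(Z\cap E)+4r\sqrt q .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $E^\perp$. The set $\pi Z$ is convex and symmetric, of dimension at most $q$. By volume comparison, there is a set $N\subset Z$ of at most $5^q$ points with $\pi Z\subset\pi N+\frac12\pi Z$. Thus every $x\in Z$ has $x-x'-\frac12x''\in E$ for some $x'\in N$ and $x''\in Z$. This vector also lies in $\frac52Z$. Hence
\[
Z\subset N+\tfrac12Z+\tfrac52(Z\cap E).
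\]
Taking widths and using (G2) gives $\frac12w(Z)\le r\sqrt{2q\log5}+\frac52w(Z\cap E)$.
\end{proof}

\begin{lemma}\label{lem:key}
For every $y$ and $k$, with $\lambda_k:=90\cdot2^{-k}/\nu$,
\[
d_k\le1600+\frac{1350}{\nu}\,\Gamma_y(\lambda_k).
\]
\end{lemma}

\begin{proof}
Work at the end of stage $k$, and assume that $d=d_k\ge1600$. Define the symmetric convex sets
\[
Z:=\Big\{\frac1s\sum_i\theta_ic_i\hb_i:\ |\theta_i|\le1\Big\},\qquad
Z_0:=\{e\in\R^m:\ (e,0)\in Z,\ \|e\|\le\sqrt d\},
\]
and let $W:=w(Z_0)$. We first show that $W\ge d/15$.

The set $BZ=\{\sum_i\theta_i\mu_i\xi_i:|\theta_i|\le1\}$ has width
\[
w(BZ)=\sum_i\mu_i\,\E|\la g,\xi_i\ra|=\sqrt{2/\pi}\,d .
\]
It lies in the ball of radius $\sqrt d$. Indeed, for a unit vector $e$, \eqref{eq:john} gives
\[
\sum_i\mu_i|\la\xi_i,e\ra|\le\sqrt d\,\Big(\sum_i\mu_i\la\xi_i,e\ra^2\Big)^{1/2}\le\sqrt d .
\]

Let $\Sigma:=\{e/\sqrt d:e\in Z_0,\ \|e\|=\sqrt d\}$. If $\Sigma$ is nonempty, then $0\le w(\Sigma)\le W/\sqrt d$. By (G3), there is a subspace $E_0\subset\R^m$ of codimension at most $W^2/d+2$ that misses $\Sigma$. If $\Sigma$ is empty, take $E_0=\R^m$. The subspace $E:=E_0\times\{0\}$ has codimension at most $W^2/d+3$ in $\R^{m+1}$.

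No point of $Z\cap E$ has norm greater than $\sqrt d$, since scaling it down would produce a point of $E_0\cap\Sigma$. Thus $Z\cap E\subset Z_0\times\{0\}$. As $B$ is invertible and $\|B\|\le1$, (G1) gives
\[
w(BZ\cap BE)=w(B(Z\cap E))\le W .
\]
Now apply Lemma~\ref{lem:section} to $BZ$ and $BE$:
\[
0.79\,d\le5W+4\sqrt{W^2+3d}\le9W+7\sqrt d\le9W+0.175\,d .
\]
This proves that $W\ge d/15$.

If $e\in Z_0$, then $se=\sum_i\theta_ic_ib_i$ with $|\theta_i|\le1$ and $\sum_i\theta_ic_i=0$. So both points $z\pm se=\sum_i(1\pm\theta_i)c_ib_i$ lie in $K$. We have $F(z+se)+F(z-se)=2F(z)+s^2\|e\|^2$ and $F(z-se)\ge f^*$. Together with \eqref{eq:end}, this gives
\[
F(z+se)-f^*\le2\delta+s^2d\le3s^2d/\nu .
\]
Restrict the maximum in \eqref{eq:Gamma} to $z+sZ_0$. With $\lambda_k=90s/\nu$, we obtain
\[
\Gamma_y(\lambda_k)\ge\frac2{\lambda_k^2}\Big(\frac{\lambda_ksd}{15}-\frac{3s^2d}{\nu}\Big)=\frac{\nu d}{1350}. \qedhere
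\]
\end{proof}

Up to this point, $y$ has been arbitrary. We now use the data model.

\begin{lemma}\label{lem:noise}
Under \eqref{eq:model}, for every $\lambda>0$,
\begin{equation}\label{eq:mean}
\E\,\Gamma_y(\lambda)=\frac2{\lambda^2}\int_\sigma^{\sqrt{\sigma^2+\lambda^2}}t\,\df(t)\,dt\le\dd,
\end{equation}
and $\E\exp(\Gamma_y(\lambda)/25)\le2e^{\dd}$.
\end{lemma}

\begin{proof}
Put $U(t):=\E V(y_0+tg)$. This function is convex, and $U'(t)=t\df(t)$ for $t>0$. Since $\sigma g+\lambda g'$ has the law of $\sqrt{\sigma^2+\lambda^2}\,g$,
\[
\E\,\Gamma_y(\lambda)=2\lambda^{-2}\big(U(\sqrt{\sigma^2+\lambda^2})-U(\sigma)\big).
\]
This is \eqref{eq:mean}. If $\sigma=0$, then $\Gamma_y(\lambda)$ is deterministic and the second claim follows. Assume that $\sigma>0$.

For $t>0$, the function $V_t(y):=\E V(y+tg')$ is smooth, with $0\preceq\nabla^2V_t\preceq I$ and $\partial_tV_t=t\,\tr\nabla^2V_t$. By dominated convergence, the average
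\[
\bar V:=\frac2{\lambda^2}\int_0^\lambda t\,V_t\,dt
\]
is twice continuously differentiable, with $0\preceq\nabla^2\bar V\preceq I$ and $\tr\nabla^2\bar V(y)=\Gamma_y(\lambda)$. Define
\[
\varphi(g):=\sigma^{-2}\big(\bar V(y_0+\sigma g)-\bar V(y_0)-\sigma\la\nabla\bar V(y_0),g\ra\big),\qquad Y:=\varphi(2g).
\]
Then $\varphi\ge0$, $0\preceq\nabla^2\varphi\preceq I$, and $\tr\nabla^2\varphi(g)=\Gamma:=\Gamma_y(\lambda)$. The first two properties imply $\|\nabla\varphi\|^2\le2\varphi$.

The map $g\mapsto g+\nabla\varphi(g)$ is a diffeomorphism of $\R^m$. Changing variables in the Gaussian integral gives
\[
\E\Big[\det(I+\nabla^2\varphi(g))\exp\big(-\la g,\nabla\varphi(g)\ra-\tfrac12\|\nabla\varphi(g)\|^2\big)\Big]=1 .
\]
The determinant is at least $2^\Gamma$, because $1+t\ge2^t$ on $[0,1]$. By convexity,
\[
\la g,\nabla\varphi(g)\ra+\tfrac12\|\nabla\varphi(g)\|^2\le(\varphi(2g)-\varphi(g))+\varphi(g)=Y .
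\]
Therefore
\begin{equation}\label{eq:cov}
\E\big[2^\Gamma e^{-Y}\big]\le1 .
\end{equation}

It remains to control $Y$. Since $U'$ is nondecreasing, $U'(r)\le\dd\max\{r,\sigma\}$ for all $r>0$. Hence, for every $t\ge0$,
\[
U(\sqrt{t^2+4\sigma^2})-U(t)\le\dd\int_t^{\sqrt{t^2+4\sigma^2}}\big(r+(\sigma-r)_+\big)\,dr\le3\sigma^2\dd .
\]
The number $\sigma^2\E Y$ is an average of the left side over $t$, so $\E Y\le3\dd$. Also $\|\nabla Y\|^2\le8Y$, so $H:=\sqrt Y$ is $\sqrt2$-Lipschitz. From $Y\le2\E Y+2(H-\E H)^2$ and (G4), we get
\[
\E\,e^{Y/16}\le\sqrt2\,e^{3\dd/8}.
\]
H\"older's inequality and \eqref{eq:cov} now give
\[
\E\,2^{\Gamma/17}\le\big(\E[2^\Gamma e^{-Y}]\big)^{1/17}\big(\E\,e^{Y/16}\big)^{16/17}\le2e^{\dd}.
\]
The claim follows because $(\log2)/17>1/25$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Feasibility and the error bound for $x^{(k)}$ are in Lemma~\ref{lem:compress}. That lemma and Lemma~\ref{lem:key} also give
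\begin{equation}\label{eq:nk}
n_k\le C\big(1+\Gamma_y(\lambda_k)\big)/\nu .
\end{equation}
By \eqref{eq:psi}, $\psi_k\le(k+2)d_k$. Substituting this and Lemma~\ref{lem:key} into \eqref{eq:count} yields, for every $y$,
\begin{equation}\label{eq:Tk}
T_k\le\frac{C(k+1)(1+\bar\Gamma_k)}{\kappa\nu^2},\qquad
\bar\Gamma_k:=\frac12\Gamma_y(\lambda_k)+\frac1{2(k+1)}\sum_{j=0}^k\Gamma_y(\lambda_j).
\end{equation}
The numbers $\lambda_j$ are deterministic, and $\bar\Gamma_k$ is a convex combination of the $\Gamma_y(\lambda_j)$. So \eqref{eq:expect} follows from \eqref{eq:mean}.

By convexity of the exponential and Lemma~\ref{lem:noise}, $\E\exp(\bar\Gamma_k/25)\le2e^{\dd}$. Markov's inequality shows that $\bar\Gamma_k\le25(\dd+\log(2/\alpha))$ with probability at least $1-\alpha$. On that event, \eqref{eq:Tk} gives $T_k\le(k+1)M$, where
\[
M:=\frac{C(\dd+\log(2/\alpha))}{\kappa\nu^2}.
\]
If $T\ge M$, take $k=\lfloor T/M\rfloor-1$. With probability at least $1-\alpha$, we then have $T_k\le T$, and so
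\[
f(\hat x_T)-f^*\le\frac{5\cdot2^{-k}}{\nu}\le\frac{20}{\nu}\,2^{-T/M}.
\]
If $T<M$, the last bound follows from the error $4/\nu$ after initialization. This proves \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:df}}

By \eqref{eq:df}, $\df(t)\le w(K)/t$, which gives the last claim. Next, let $e:=P_K(y_0+tg)-P_K(y_0)\in\mathcal T$. Firm nonexpansiveness of $P_K$ and the inclusion $e\in\mathcal T$ give
\[
\|e\|^2\le t\la g,e\ra\le t\,\|P_{\mathcal T}(g)\|\,\|e\| .
\]
Hence $\|e\|\le t\|P_{\mathcal T}(g)\|$ and $\la g,e\ra\le t\|P_{\mathcal T}(g)\|^2$. Taking expectations gives $\df(t)\le\operatorname{sdim}(\mathcal T)$. Finally, $\mathcal T$ lies in a subspace of dimension $\dim K$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) The function $\df$ is continuous on $(0,\infty)$, so \eqref{eq:mean} shows that $\E\,\Gamma_y(\lambda_k)\to\df(\sigma)$. The upper bound now follows from \eqref{eq:nk}.

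For the lower bound, let $G(y)$ be the face of the polytope $K$ whose relative interior contains $P_K(y)$. For each face $G$, the region $\{y:G(y)=G\}$ is convex, and on it $P_K$ agrees with the orthogonal projection onto the affine hull of $G$. Thus $\operatorname{div}P_K(y)=\dim G(y)$ almost everywhere. Stein's identity \cite{stein} gives the known formula $\df(\sigma)=\E\dim G(y)$; compare \cite{tt}.

The projection of $y$ onto the affine hull of a fixed face $G$ is a nondegenerate Gaussian vector in that hull. Almost surely, it avoids each of the finitely many subspaces spanned by the images of fewer than $\dim G$ atoms. So, almost surely, the predictions representable with fewer than $\dim G(y)$ atoms form a compact subset of $K$ that omits the unique minimizer $P_K(y)$. It follows that $n^*(\epsilon)\ge\dim G(y)$ for all small enough $\epsilon$. Monotone convergence completes the proof.

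(ii) A union bound gives
\[
\Pr\Big\{\max_j\frac{|g_j|}{\sqrt{\log(j+1)}}>t\Big\}\le2\sum_{j\ge1}(j+1)^{-t^2/2}.
\]
The right side is integrable over $t\ge2$, so $w(K)\le C$. Now take
\[
y=\frac1{2T}\sum_{j=1}^{2T}\frac{e_j}{\sqrt{\log(j+1)}} .
\]
Then $y\in K$, so $f^*=0$. A combination of $T$ atoms vanishes on at least $T$ of the first $2T$ coordinates. Each such coordinate contributes at least $1/(8T^2\log(2T+1))$ to $f$. \qed

\end{document}
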